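# Minimax Wasserstein Rates for Log-Concave Data: Probability Flow ODEs and the Critical Dimension Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for probability flow ODEs on log-concave data usually take the accuracy of the score as given. We determine the accuracy that is achievable when the score must be learned from $n$ samples. In every fixed dimension $d$, the minimax risk of estimating a log-concave distribution with bounded covariance in 2-Wasserstein distance is, up to logarithmic factors,

$$n^{-\min\left\{\frac12,\ \frac{3}{d+4},\ \frac{5}{2d+4}\right\}}.$$

It is attained by denoising score matching over a finite class, followed by the exponential integrator. We also find the sharp dependence on the condition number. It does not affect the rate when $d\le 8$, and it costs an explicit polynomial factor when $d\ge 9$. The proof combines the non-expansiveness of the learned flow with a new entropy bound for the scores of log-concave densities.

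## 1 Introduction

Score-based generative models add Gaussian noise to a data distribution $p$ on $\mathbb R^d$ and learn to remove it (Song et al., 2021). Let $p_t$ be the density of $X+\sqrt t\,Z$, where $X\sim p$ and $Z$ is an independent standard Gaussian vector. Let $s_t=\nabla\log p_t$ be its score. The probability flow ODE

$$\dot y_t=-\tfrac12 s_t(y_t)\tag{1}$$

has marginals $p_t$. A sampler replaces $s_t$ by an estimate and integrates (1) from a large time down to zero.

For smooth strongly log-concave $p$, Gao and Zhu (2024) bounded the 2-Wasserstein error of this sampler by an initialization error, a discretization error and a score matching error. More computation makes the first two arbitrarily small. The third depends on the data, and they left an end-to-end guarantee that includes training as an open problem.

To judge such a guarantee, one must know the best error achievable by any method. To our knowledge this was open for multivariate log-concave distributions. The empirical measure converges at rate $n^{-1/d}$ for $d\ge5$ (Fournier and Guillin, 2015). The usual route to faster rates needs a smooth density that is bounded away from zero, whereas a log-concave density may drop to zero across an unknown convex surface. We therefore ask:

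> How accurately can a log-concave distribution be learned in 2-Wasserstein distance, and can a probability flow ODE reach that accuracy?

**Our Contributions.**

- We determine the minimax rate over all log-concave densities with bounded covariance, in every fixed dimension and up to logarithmic factors. A probability flow ODE sampler attains it (Theorem 1). We assume neither smoothness nor strong log-concavity, and we prove the required score accuracy.

- We determine the rate jointly in $n$ and the condition number $\kappa$ for the class studied by Gao and Zhu. Up to dimension eight, their regularity assumptions give no statistical advantage beyond logarithms. From dimension nine on, the risk grows like $\kappa^{(d-8)/(4d+16)}$ until it saturates at $n^{-5/(2d+4)}$.

- Our main tool is an entropy bound for log-concave scores at a given noise level (Proposition 3). Where $-\log p_t$ has moderate slope, we encode a few of its convex level sets and interpolate analytically between them. The remaining region has small volume, and there we use local polynomials.

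### 1.1 Related Work

The sampling analysis of Gao and Zhu has been extended to weakly log-concave data, still for a given score error (Kremling et al., 2025; Stéphanovitch, 2026). End-to-end minimax guarantees are known for smoothness classes (Oko et al., 2023; Cai and Li, 2025), and so are minimax rates for score estimation (Wibisono et al., 2024). The preprint arXiv:2612.27425 compares learning a law with learning its score as the dimension grows. Here the dimension is fixed.

For log-concave densities with $d\ge2$, the minimax squared Hellinger risk is $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth, 2016; Kur et al., 2019). In Wasserstein distance, Niles-Weed and Berthet (2022) obtained the rate $n^{-(\beta+1)/(2\beta+d)}$ for $d\ge3$ and $\beta$-smooth densities bounded below on a cube. They also showed that it deteriorates without the lower bound. Our exponent $3/(d+4)$ agrees with their case $\beta=2$, although our densities satisfy neither hypothesis. For transport maps between smooth strongly log-concave measures, Divol et al. (2022) obtained squared error $n^{-2/d}$ up to logarithms.

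We borrow several ideas. Proposition 2 is a synchronous coupling argument as in Gao and Zhu, with monotonicity imposed on the learned score as in Kwon et al. (2022). Approximating log-concave densities through convex level sets appears in Diakonikolas et al. (2017). Entropy bounds that exploit the analyticity of Gaussian mixtures go back to Ghosal and van der Vaart (2001). Our lower bound uses the standard comparison of $\mathcal W_2$ with a negative Sobolev norm.

**Notations.**

- Constants $c,C>0$ depend only on $d$ and may change from line to line. The sample size $n$ exceeds a threshold depending only on $d$.
- We put $\ell=\log n$, and write $a\lesssim b$ for $a\le C\ell^C b$.
- The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. The density of $\mathcal N(0,tI)$ is $\gamma_t$.
- $\mathcal W_2(p,q)$ is the infimum of $\|X-Y\|_{L_2}$ over couplings of $X\sim p$ and $Y\sim q$.

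## 2 Preliminaries

Write $Y=X+\sqrt t\,Z$. Tweedie's formula states that

$$s_t(y)=\frac{\mathbb E[X\mid Y=y]-y}{t}=-\frac{\mathbb E[Z\mid Y=y]}{\sqrt t}.\tag{2}$$

If $p$ is log-concave, then so is $p_t$, and $0\preceq-\nabla^2\log p_t\preceq t^{-1}I$. Accordingly, we call a vector field *admissible at level $t$* if it equals $-\nabla F$ for a convex $F$ with $t^{-1}$-Lipschitz gradient.

For convenience we use $2n$ observations. The method has three steps.

**(a) Whitening.** Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance of the first $n$ observations. Apply $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$ to the others. Call the results $X_1,\dots,X_n$ and their mean $\bar X$.

**(b) Score matching.** Put $\eta=1/n$, $K=n^2$ and $t_k=k\eta$. For each $t\in\{t_1,\dots,t_K\}$, let $\mathcal S_t$ be the finite set of admissible fields given by Proposition 4. With independent standard Gaussian vectors $Z_i$, minimize the denoising objective of Vincent (2011):

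$$\hat s_t\in\operatorname*{argmin}_{s\in\mathcal S_t}\ \sum_{i=1}^n\Big|s(X_i+\sqrt t\,Z_i)+\frac{Z_i}{\sqrt t}\Big|^2.\tag{3}$$

**(c) Sampling.** Draw $u_K\sim\mathcal N(\bar X,t_KI)$ and iterate

$$u_{k-1}=u_k+\frac\eta2\,\hat s_{t_k}(u_k),\qquad k=K,\dots,1.\tag{4}$$

This is the exponential integrator of Gao and Zhu with $f\equiv0$ and $g\equiv1$. Let $\Pi$ be the projection onto $B(0,R)$, where $R=C\ell$ is fixed in Appendix A. The output is $\hat\mu+\hat\Sigma^{1/2}\Pi u_0$. Its law, given the training data, is denoted by $\hat p$.

## 3 Main Results

### 3.1 Assumptions

Fix $\kappa\in[2,\infty]$.

**Assumption 1.** The data have a log-concave density $p=e^{-U}$ with $\operatorname{Cov}(p)\preceq I$. If $\kappa<\infty$, then $U$ is finite and $\nabla U$ is $\kappa$-Lipschitz.

Let $\mathcal P(\kappa)$ be this class. The covariance bound only fixes the scale, so $\mathcal P(\infty)$ contains a dilation of every log-concave density.

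Let $\mathcal P^{\rm sc}(\kappa)$ be the subclass in which $U$ is 1-strongly convex. For such $U$ the covariance bound is automatic, by the Brascamp–Lieb inequality. For finite $\kappa$, this is the class of data distributions of Gao and Zhu with $m_0=1$ and $L_0=\kappa$.

### 3.2 Main Result

Define

$$\rho=\rho_n(\kappa)=\begin{cases}n^{-1/2},&d\le2,\\[2pt] n^{-\frac3{d+4}},&3\le d\le8,\\[2pt] \min\Big\{\kappa^{\frac{d-8}{4d+16}}\,n^{-\frac3{d+4}},\ n^{-\frac5{2d+4}}\Big\},&d\ge9.\end{cases}\tag{5}$$

**Theorem 1.** *Let $d\ge1$, $n\ge n_0(d)$ and $\kappa\in[2,\infty]$.*

*(i) The sampler of Section 2 satisfies*

$$\sup_{p\in\mathcal P(\kappa)}\mathbb E\,\mathcal W_2(\hat p,p)\le C(\log n)^C\rho_n(\kappa).$$

*(ii) Every estimator $\tilde p$ based on $2n$ observations, possibly randomized, satisfies*

$$\sup_{p\in\mathcal P^{\rm sc}(\kappa)}\mathbb E\,\mathcal W_2(\tilde p,p)\ge c\,\rho_n(\kappa).$$

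*The constants depend only on $d$.*

Thus the two classes have the same minimax rate. Strong log-concavity never changes the exponent, and smoothness changes it exactly when $d\ge9$.

**Remark (Why dimension eight).** Consider a density that falls off across a spherical shell of thickness $1/\lambda$. Inside the shell, its potential can have curvature $\lambda$ in every direction. Bumps of width $h$ and height $\lambda h^2$ then preserve convexity. They are undetectable when $n\lambda^2h^{d+4}\asymp1$, and together they cost

$$\mathcal W_2^2\asymp\lambda h^6\asymp n^{-\frac6{d+4}}\,\lambda^{1-\frac{12}{d+4}}.$$

A steeper shell is therefore harder exactly when $d>8$. The effect stops when the shell is as thin as a bump, at $\lambda=n^{1/(d+2)}$. Proposition 5 makes this computation rigorous.

**Remark (Computation).** Theorem 1 is a statistical result. The minimization (3) is an exhaustive search over a set that can be exponentially large, and we have not optimized the number of steps in (4).

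### 3.3 Examples

**Example 1.** Suppose that $-\log p$ is $m_0$-strongly convex and $L_0$-smooth, with $L_0\ge2m_0$. By scaling, the minimax risk over this class is $m_0^{-1/2}\rho_n(L_0/m_0)$ up to logarithms.

**Example 2.** The case $\kappa=\infty$ includes uniform distributions on convex bodies, Gaussians restricted to convex sets, and Laplace distributions. The rate over the whole class is the one displayed in the abstract. For $d=8$ it is $n^{-1/4}$, the square of the rate of the empirical measure.

Table 1 restates (5) as a sample complexity.

| Dimension | Condition number | Samples for error $\varepsilon$ |
|---|---|---|
| $d\le2$ | any | $\varepsilon^{-2}$ |
| $3\le d\le8$ | any | $\varepsilon^{-(d+4)/3}$ |
| $d\ge9$ | $\kappa\le\varepsilon^{-4/5}$ | $\kappa^{(d-8)/12}\,\varepsilon^{-(d+4)/3}$ |
| $d\ge9$ | $\kappa\ge\varepsilon^{-4/5}$ | $\varepsilon^{-(2d+4)/5}$ |

*Table 1: Necessary and sufficient sample sizes, up to logarithms and constants depending on $d$.*

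## 4 Outline of the Proof of Theorem 1

After whitening, the data density belongs with high probability to the following class. Let $\mathcal F(\kappa)$ consist of the log-concave densities $p$ such that

$$p(x)\le Ae^{-|x|/A}\ \text{ on }\mathbb R^d,\qquad p\ge1/A\ \text{ on }B(0,1/A),\tag{6}$$

and such that $\nabla\log p$ is $2\kappa$-Lipschitz if $\kappa<\infty$. Here $A=A(d)$ is a large constant.

First, admissible fields make each step of (4) non-expansive. It is therefore enough to control the score error under the true marginals.

**Proposition 2.** *Let $X\sim p\in\mathcal F(\kappa)$. For any fixed $\bar X$ and any fields $\hat s_{t_k}$ admissible at levels $t_k$,*

$$\mathcal W_2(\operatorname{Law}(\Pi u_0),p)\le|\bar X-\mathbb EX|+\frac\eta2\sum_{k=1}^K\|\hat s_{t_k}-s_{t_k}\|_{L_2(p_{t_k})}+\frac C{\sqrt n}.$$

The main step is to count the scores at a given noise level.

**Proposition 3.** *Let $t=h^2\in[1/n,1]$ and $\epsilon\in[1/n,1]$. The class $\mathcal F(\kappa)$ can be partitioned into $N$ cells, with*

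$$\log N\lesssim h^{-\frac{d+1}2}+\max_{1\le\lambda\le\min\{\sqrt\kappa,\,1/h\}}\ \frac1{\lambda h^d}\min\Big\{1,\frac{h^2\sqrt\lambda}\epsilon\Big\}^{\frac{d-1}2},\tag{7}$$

*such that the following holds. If $p,q$ lie in the same cell, $V=-\log p_t$, $W=-\log q_t$ and $\Omega_V=\{V\le10\ell\}$, then*

$$\int_{\Omega_V}|\nabla V-\nabla W|^2\,dx\lesssim\frac{\epsilon^2}{h^2},\qquad\sup_{\Omega_V}|\nabla W|\le\frac{\ell^3}h.\tag{8}$$

In (7), $\lambda$ is a slope of $V$. The region with that slope has volume $\lesssim1/\lambda$, so local polynomials describe it with about $1/(\lambda h^d)$ numbers. Alternatively, about $1/(\lambda h)$ convex level sets describe it. The minimum in (7) selects the cheaper description.

An oracle inequality turns this count into a bound for score matching.

**Proposition 4.** *For each $t\in[1/n,n]$ there is a finite set $\mathcal S_t$ of fields admissible at level $t$, depending only on $(d,n,\kappa,t)$, such that the estimator (3) satisfies*

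$$\sup_{p\in\mathcal F(\kappa)}\mathbb E\,\|\hat s_t-s_t\|_{L_2(p_t)}^2\lesssim\frac{\rho^2}{t^2}.$$

By (2), this says that the denoiser $\mathbb E[X\mid Y]$ can be learned with error $\lesssim\rho$ at each of these noise levels. Summing over the grid costs one more logarithm and gives Theorem 1(i). Part (ii) comes from the shells described above.

**Proposition 5.** *Let $d\ge2$ and $1\le\lambda\le\min\{\sqrt{\kappa/2},\,n^{1/(d+2)}\}$. Every estimator $\tilde p$ based on $2n$ observations satisfies*

$$\sup_{p\in\mathcal P^{\rm sc}(\kappa)}\mathbb E\,\mathcal W_2(\tilde p,p)\ge c\,n^{-\frac3{d+4}}\,\lambda^{\frac{d-8}{2d+8}}.$$

## 5 Conclusion

We have determined the minimax 2-Wasserstein rate for log-concave data in every fixed dimension, including its dependence on the condition number. A probability flow ODE with a learned score attains this rate up to logarithms.

Three questions remain. We do not know the exact logarithmic factors. We do not know whether a polynomial-time training procedure reaches the rate. Finally, our upper bound relies on least squares, and other Wasserstein orders would call for score estimates in other $L_q$ norms.

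---

# Appendix

Appendix A fixes notation. Appendix B proves the main results from two lemmas, which are proved in Appendix C.

## A Key Quantities

For a noise level $t$ and a log-concave density $p$, we call $V=-\log p_t$ the *potential at level $t$*.

| Quantity | Role |
|---|---|
| $h=\sqrt t$ | smoothing length |
| $r=h/\ell$ and $m=\lceil\ell\rceil$ | radius and degree of local Taylor expansions |
| $\kappa_t=\min\{\kappa,1/t\}$ | bound on the curvature of $V$, up to a factor 2 |
| $b_t=\ell^3/h$ | clipping level for scores |
| $\Omega_V=\{V\le10\ell\}$ | effective support of $p_t$ |
| $\Omega_V^+=\Omega_V+B(0,10r)$ | convex neighborhood of $\Omega_V$ |
| $\lambda_V(x)=\ell^2+x\cdot\nabla V(x)$ | local slope |
| $\widetilde V(x)=V(x)+\ell^2\lvert x\rvert$ | convex function that increases along rays |

By (6), we can fix $R=C\ell$ such that every $X\sim p\in\mathcal F(\kappa)$ satisfies

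$$\mathbb P(|X|>R)\le n^{-5},\qquad\|X\mathbf 1_{\{|X|>R\}}\|_{L_2}\le1/n.\tag{9}$$

For $t\le1$, the density $p_t(x)=\mathbb E\,p(x-hZ)$ satisfies (6) with a larger constant $A_1=A_1(d)$. Indeed, $p_t(x)\le Ae^{-|x|/A}\,\mathbb Ee^{|Z|/A}$ everywhere, and $p_t\ge A^{-1}\mathbb P(|Z|\le1/(2A))$ on $B(0,1/(2A))$. In particular,

$$\int_{\Omega_V^c}p_t\le n^{-5}\int\sqrt{p_t}\le Cn^{-5}.\tag{10}$$

Definition (5) gives $\rho\ge\max\{n^{-1/2},n^{-3/(d+4)}\}$ in all cases.

## B Proofs of the Main Results

The first lemma says that potentials behave like polynomials of degree $m$ at scale $r$.

**Lemma 6.** *Let $t>0$, and let $V,W$ be potentials at level $t$.*

*(a) For $j\ge2$, the multilinear operator norm satisfies $\|\nabla^jV\|\le j!\,(C/h)^j$.*

*(b) Let $I$ be a segment of length $r$, and let $g$ be the restriction of $V-W$ to $I$. Then*

$$h\sup_I|g'|\lesssim\sup_I|g|+n^{-5}.$$

*If every point of $I$ is within $r/(4m^2)$ of a set $S\subset I$, then $\sup_I|g|\le2\sup_S|g|+6n^{-5}$.*

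*(c) Let $Q$ be a cube of diameter $r$. The potentials at level $t$ with $\sup_Q|V|\le\ell^3$ can be partitioned into $\exp(C\ell^{d+1})$ cells of diameter at most $n^{-2}$ in $L_\infty(Q)$. The same holds for the fields $h\nabla V$ with $\sup_Q|h\nabla V|\le\ell^3$.*

The second lemma describes the slope. We write $\partial_{\rm rad}$ for the derivative along rays from the origin.

**Lemma 7.** *Let $p\in\mathcal F(\kappa)$ and $t\in[1/n,1]$. The following hold on $\Omega_V^+$.*

*(a) $|x|\le C\ell$, $\ |V|\le11\ell$ and $|\nabla V|\le C\sqrt{\kappa_t\ell}$.*

*(b) $\ell^2/2\le\lambda_V\le2\ell^2\sqrt{\kappa_t}$, $\ |\nabla V|\le C\lambda_V$ and $\partial_{\rm rad}\widetilde V\ge c\lambda_V/\ell$.*

*(c) $\lambda_V(x')\le2\lambda_V(x)$ whenever $x,x'\in\Omega_V^+$ and $|x-x'|\le10r$.*

*(d) $\int_{\Omega_V^+}\lambda_V\,dx\lesssim1$.*

### B.1 Proof of Theorem 1

*Part (i).* Let $\mu$ and $\Sigma$ be the mean and covariance of $p$. Let $\mathcal E$ be the event

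$$|\Sigma^{-1/2}(\hat\mu-\mu)|\le1/20,\qquad\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma.$$

An isotropic log-concave density is at most $Ce^{-c|x|}$ everywhere and at least $c$ on $B(0,1/9)$ (Kim and Samworth, 2016; Lovász and Vempala, 2007, Theorem 5.14). Its fourth moments are therefore bounded, and Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/n$.

On $\mathcal E$, the whitened density satisfies (6) for a suitable $A(d)$. Since $\hat\Sigma\preceq2I$, it belongs to $\mathcal F(\kappa)$, and undoing the whitening multiplies distances by at most $\sqrt2$. Conditioning on the first $n$ observations and applying Propositions 2 and 4, we get

$$\mathbb E[\mathcal W_2(\hat p,p)\mathbf 1_{\mathcal E}]\lesssim n^{-1/2}+\eta\sum_{k=1}^K\frac\rho{k\eta}\lesssim\rho.$$

Because of the projection, we always have $\mathcal W_2(\hat p,p)\le|\hat\mu-\mu|+R\|\hat\Sigma\|^{1/2}+\sqrt d$. The right side has second moment $\lesssim1$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $\lesssim n^{-1/2}\le\rho$.

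*Part (ii).* For $d=1$, apply Le Cam's two-point bound to $\mathcal N(0,1)$ and $\mathcal N(n^{-1/2},1)$. For $2\le d\le8$, apply Proposition 5 with $\lambda=1$. For $d\ge9$, apply it with the largest permitted $\lambda$, and use

$$-\frac3{d+4}+\frac{d-8}{(2d+8)(d+2)}=-\frac5{2d+4}.\qquad\blacksquare$$

### B.2 Proof of Proposition 2

*Initialization.* Let $T=t_K=n$. Let $\xi$ be the centered version of $X\mathbf 1_{\{|X|\le R\}}$, and let $\xi'$ be an independent copy. Talagrand's Gaussian transport inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathcal W_2^2\big(\operatorname{Law}(\xi+\sqrt TZ),\mathcal N(0,TI)\big)\le2T\big(\mathbb Ee^{\xi\cdot\xi'/T}-1\big)\le C/T.$$

The last step uses $|\xi\cdot\xi'|\le4R^2\le T$ and $\mathbb E\,\xi\cdot\xi'=0$. By (9), we can thus couple $u_K$ with $y_T\sim p_T$ so that

$$\|u_K-y_T\|_{L_2}\le|\bar X-\mathbb EX|+Cn^{-1/2}.$$

*Discretization.* Let $y_t$ solve (1) from $y_T$, so that $y_t\sim p_t$. By (2), $\|\dot y_t\|_{L_2}\le\frac12\sqrt{d/t}$. Hence $y_t$ has an $L_2$ limit $y_0\sim p$ as $t\downarrow0$.

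The heat equation gives $\partial_ts_t=\frac12\Delta s_t+(\nabla s_t)s_t$, so

$$\ddot y_t=-\tfrac14\big(\Delta s_t+(\nabla s_t)s_t\big)(y_t).$$

Lemma 6(a) and (2) yield $\|\ddot y_t\|_{L_2}\le Ct^{-3/2}$. By Taylor's formula,

$$y_{t_{k-1}}=y_{t_k}+\frac\eta2s_{t_k}(y_{t_k})+\int_{t_{k-1}}^{t_k}(t-t_{k-1})\,\ddot y_t\,dt.$$

The $L_2$ norms $\delta_k$ of these remainders sum to at most $C\int_0^\infty\min\{t,\eta\}\,t^{-3/2}dt\le C\sqrt\eta$.

*Propagation.* The map $x\mapsto x+\frac\eta2\hat s_{t_k}(x)$ is a gradient step of size $\eta/2\le t_k$ for a convex function with $t_k^{-1}$-Lipschitz gradient. It is therefore 1-Lipschitz, and

$$\|u_{k-1}-y_{t_{k-1}}\|_{L_2}\le\|u_k-y_{t_k}\|_{L_2}+\frac\eta2\|\hat s_{t_k}-s_{t_k}\|_{L_2(p_{t_k})}+\delta_k.$$

Sum over $k$. Finally, $\|\Pi u_0-y_0\|_{L_2}\le\|u_0-y_0\|_{L_2}+1/n$ by (9). $\blacksquare$

### B.3 Proof of Proposition 3

We use the theorem of Bronshtein (1976). For $d\ge2$ and $a\in(0,1)$, the nonempty compact convex subsets of the unit ball can be partitioned into $\exp(Ca^{-(d-1)/2})$ cells of Hausdorff diameter at most $a$. For $d=1$, $Ca^{-2}$ cells suffice.

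Fix such partitions for the convex subsets of $B(0,2\ell^2)$, with an extra cell for the empty set. To *record a set to accuracy $a$* means to record its cell. For $n^{-C}\le a\le1$, this takes $\lesssim a^{-(d-1)/2}$ bits. Fix also a partition of $\mathbb R^d$ into cubes of diameter $r$.

**Step 1: the code.** Let $\Lambda\in[1,4\ell^2\sqrt{\kappa_t}]$ be a power of two, to be chosen in Step 4. The code of $p$ has three parts.

1. Record $\Omega_V$ to accuracy $r$.

2. For each power of two $\lambda\in[2,\Lambda]$, put
$$\Delta_\lambda=\lambda r/\ell^4,\qquad a_\lambda=\min\{r,\epsilon/\sqrt\lambda\}.$$
For each $v\in\Delta_\lambda\mathbb Z$ with $|v|\le\ell^4$, record the convex set $\{\widetilde V\le v\}$ to accuracy $a_\lambda$.

3. Call a cube $Q$ *steep* if $Q\subset\Omega_V^+$ and $\sup_Q\lambda_V>\Lambda$. Record the list of steep cubes. On each of them, record the cell of $V$ from Lemma 6(c).

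All recorded sets lie in $B(0,2\ell^2)$, by Lemma 7(a) and the bound $V\ge-\log A_1$. Two densities belong to the same cell of our partition if they have the same code.

**Step 2: the code determines the potential.** Let $V$ and $W$ have the same code. We claim that

$$|V(x)-W(x)|\le C\epsilon\sqrt{\lambda_V(x)+\lambda_W(x)}\qquad\text{if }\operatorname{dist}(x,\Omega_V)\le r.\tag{11}$$

By part 1 of the code, $B(x,3r)\subset\Omega_V^+\cap\Omega_W^+$. This is the only property of $x$ we use, and it is symmetric in $V$ and $W$. We may therefore assume $\lambda_V(x)\ge\lambda_W(x)$.

If $\lambda_V(x)>\Lambda$, the cube containing $x$ is steep. Part 3 gives $|V(x)-W(x)|\le n^{-2}$, which implies (11).

Otherwise, choose the power of two $\lambda\in[2,\Lambda]$ with $\lambda/2<\lambda_V(x)\le\lambda$. By Lemma 7(b) and (c), on $B(x,3r)$,

$$\partial_{\rm rad}\widetilde V\ge c\lambda/\ell\qquad\text{and}\qquad\widetilde W\text{ is }C\lambda\text{-Lipschitz}.\tag{12}$$

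Let $I$ be the segment of length $r$ that starts at $x$ and points away from the origin (in any direction if $x=0$). Put

$$S=\{z\in I:\widetilde V(z)\in\Delta_\lambda\mathbb Z\}.$$

By (12), every subsegment of $I$ of length $Cr/\ell^3$ meets $S$. For large $n$, this length is at most $r/(4m^2)$.

Take $z\in S$ and let $v=\widetilde V(z)$. Lemma 7(a) gives $|v|\le\ell^4$. By part 2, the sets $\{\widetilde V\le v\}$ and $\{\widetilde W\le v\}$ are within Hausdorff distance $a_\lambda$. In particular, $z$ is within $a_\lambda$ of the second set, and (12) gives

$$\widetilde W(z)\le v+C\lambda a_\lambda.$$

Since $\widetilde V$ increases strictly along the ray, $z$ is a boundary point of the first set. Let $\nu$ be an outer unit normal there. The point $z+2a_\lambda\nu$ lies in $B(x,3r)$ and has distance $2a_\lambda$ from the first set, so it lies outside the second. Hence

$$\widetilde W(z)\ge v-C\lambda a_\lambda.$$

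Because $\widetilde V-\widetilde W=V-W$, we have shown that $|V-W|\le C\lambda a_\lambda\le C\epsilon\sqrt\lambda$ on $S$. Lemma 6(b) extends this bound to $I$, which proves (11).

**Step 3: the code determines the score.** Let $x\in\Omega_V$. Apply the derivative bound of Lemma 6(b) to the segments of length $r$ starting at $x$. By (11) and Lemma 7(c),

$$|\nabla V(x)-\nabla W(x)|^2\lesssim\frac{\epsilon^2}{h^2}\big(\lambda_V(x)+\lambda_W(x)\big).$$

Since $\Omega_V\subset\Omega_V^+\cap\Omega_W^+$, Lemma 7(d) gives the first bound in (8). Lemma 7(a) gives the second.

**Step 4: the length of the code.** Put

$$D_\lambda=\frac1{\lambda h^d},\qquad E_\lambda=\frac1{\lambda h}\Big(\frac{\sqrt\lambda}\epsilon\Big)^{\frac{d-1}2}=D_\lambda\Big(\frac{h^2\sqrt\lambda}\epsilon\Big)^{\frac{d-1}2}.$$

The maximum in (7) is $M=\max_{1\le\lambda\le\sqrt{\kappa_t}}\min\{D_\lambda,E_\lambda\}$.

Part 1 takes $\lesssim h^{-(d-1)/2}$ bits.

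Part 2 involves $\lesssim1$ values of $\lambda$. Since $\lambda h\le4\ell^2$, each of them has $\lesssim1/(\lambda h)$ levels. Each therefore takes $\lesssim h^{-(d+1)/2}+E_\lambda$ bits.

In part 3, Lemma 7(c) gives $\lambda_V\ge\Lambda/2$ throughout a steep cube. By Lemma 7(d), there are $\lesssim D_\Lambda$ steep cubes. The position of each, and the cell of $V$ on it, take $\lesssim1$ bits. By Lemma 7(b), there are no steep cubes if $\Lambda\ge2\ell^2\sqrt{\kappa_t}$.

Let $\lambda_0=\epsilon^2/h^4$. Then $E_\lambda\le D_\lambda$ for $\lambda\le\lambda_0$, with equality at $\lambda_0$. We choose $\Lambda$ as follows.

- If $\lambda_0<2$, take $\Lambda=1$. Part 2 is empty, and $D_1\le C\min\{D_1,E_1\}\le CM$.
- If $2\le\lambda_0\le\sqrt{\kappa_t}$, take $\Lambda\in(\lambda_0/2,\lambda_0]$. Then $D_\Lambda\le2D_{\lambda_0}\le2M$, and $E_\lambda\le M$ for $2\le\lambda\le\Lambda$.
- Otherwise, take $\Lambda\ge2\ell^2\sqrt{\kappa_t}$, so that part 3 is empty. We have $E_\lambda\le M$ for $1\le\lambda\le\sqrt{\kappa_t}$. For the remaining $\lambda\le\Lambda$, we have $E_\lambda\lesssim E_{\sqrt{\kappa_t}}\le M$.

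In every case the code has length $\lesssim h^{-(d+1)/2}+M$. $\blacksquare$

### B.4 Proof of Proposition 4

**Clipping.** For a potential $W$ at level $t$, define

$$\overline W(x)=\inf_z\{W(z)+b_t|x-z|\}.$$

This function is convex and $b_t$-Lipschitz. Its convex conjugate is the restriction of $W^*$ to $B(0,b_t)$, which is $t$-strongly convex. Hence the *clipped score* $-\nabla\overline W$ is admissible at level $t$. Moreover, $\nabla\overline W(x)=\nabla W(x)$ whenever $|\nabla W(x)|\le b_t$, because the infimum is then attained at $z=x$.

**An oracle inequality.** Suppose that all fields in $\mathcal S_t$ are bounded by $b_t$. For $Y=X+hZ$, put

$$e_s=s(Y)-s_t(Y),\qquad\zeta=-Z/h-s_t(Y).$$

Suppose there is an event $G$, determined by $(X,Z)$, with $\mathbb P(G^c)\le Cn^{-5}$ and on which $|\zeta|\le B$ and $|e_s|\le B$ for all $s\in\mathcal S_t$. We show that

$$\mathbb E\|\hat s_t-s_t\|^2_{L_2(p_t)}\lesssim\min_{s\in\mathcal S_t}\mathbb E[|e_s|^2\mathbf 1_G]+\frac{B^2(1+\log|\mathcal S_t|)}n+\frac1{nt^2}.\tag{13}$$

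The estimator (3) minimizes the empirical mean of $L_s=|e_s|^2-2e_s\cdot\zeta$. By (2), $\mathbb EL_s=\|e_s\|_{L_2}^2$, and both $e_s$ and $\zeta$ have $L_4$ norm at most $2b_t$. Thus $G^c$ contributes at most $Cb_t^2n^{-5/2}$ to each of $\mathbb E|L_s|$ and $\mathbb E|e_s|^2$. Also,

$$|L_s\mathbf 1_G|\le3B^2,\qquad\mathbb E[L_s^2\mathbf 1_G]\le9B^2\|e_s\|_{L_2}^2.$$

Apply Bernstein's inequality to $L_s\mathbf 1_G$ and take a union bound. With probability at least $1-Cn^{-3}$, all sample points lie in $G$, and for every $s$ the empirical mean of $L_s$ differs from $\|e_s\|_{L_2}^2$ by at most

$$\tfrac12\|e_s\|_{L_2}^2+\delta,\qquad\delta=\frac{CB^2(\ell+\log|\mathcal S_t|)}n+Cb_t^2n^{-5/2}.$$

On this event, the squared error of $\hat s_t$ is at most $3\min_s\|e_s\|_{L_2}^2+4\delta$. Off this event, it is at most $4b_t^2$. Since $b_t^2n^{-5/2}\lesssim1/(nt^2)$ for $t\le n$, (13) follows.

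We now construct $\mathcal S_t$ in three ranges of $t$.

**Small noise: $1/n\le t<\rho^{4/3}$.** Take $\mathcal S_t=\{0\}$. By Lemma 7 and (10),

$$\|s_t\|^2_{L_2(p_t)}\le A_1\sup_{\Omega_V}|\nabla V|\int_{\Omega_V}|\nabla V|\,dx+\frac{Cn^{-5/2}}t\lesssim t^{-1/2}\le\frac{\rho^2}{t^2}.$$

**Intermediate noise: $\rho^{4/3}\le t\le1$.** Apply Proposition 3 with $\epsilon=\rho/h$. Choose one density from each cell, and let $\mathcal S_t$ consist of their clipped scores.

Take $G=\{Y\in\Omega_V,\ |Z|\le\ell\}$ and $B=2b_t$. These satisfy the hypotheses of (13), by (10) and Lemma 7(a). By (8), the first term in (13) is $\lesssim\epsilon^2/t=\rho^2/t^2$. It remains to prove

$$h^2\log N\lesssim n\rho^2.\tag{14}$$

The first term of (7) contributes $h^{(3-d)/2}$. For $d\le3$, this is at most $1\le n\rho^2$. For $d>3$, it is at most $\rho^{-(d-3)/3}$, because $h\ge\rho^{2/3}$. This is at most $n\rho^2$, because $\rho\ge n^{-3/(d+4)}$.

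The second term of (7) contributes the largest value of

$$\Phi=\frac{h^{2-d}}\lambda\min\Big\{1,\frac{h^3\sqrt\lambda}\rho\Big\}^{\frac{d-1}2},\qquad1\le\lambda\le\min\{\sqrt\kappa,1/h\}.$$

For $d=1$ we have $\Phi\le1$. For $d\ge2$ we use $\min\{1,x\}^{(d-1)/2}\le x^\theta$, which holds for $0\le\theta\le(d-1)/2$.

The choice $\theta=(d-2)/3$ gives

$$\Phi\le\lambda^{\frac{d-8}6}\rho^{-\frac{d-2}3}.$$

For $2\le d\le8$, this is at most $\rho^{-(d-2)/3}=n\rho^2$. For $d\ge9$, it is at most $n\rho^2$ whenever $\rho\ge\kappa^{\frac{d-8}{4d+16}}n^{-\frac3{d+4}}$.

For $d\ge9$, the choice $\theta=2(d-3)/5$ gives

$$\Phi\le(h\lambda)^{\frac{d-8}5}\rho^{-\frac{2(d-3)}5}\le\rho^{-\frac{2(d-3)}5}.$$

This is at most $n\rho^2$ whenever $\rho\ge n^{-\frac5{2d+4}}$. By (5), one of the two conditions holds. This proves (14).

**Large noise: $1<t\le n$.** Take $G=\{|X|\le R,\ |Z|\le\ell\}$. On this event, $|Y|\le(R+\ell)h$.

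Let $q\in\mathcal F(\kappa)$ have potential $W$, and let $|y|\le(R+\ell+1)h$. By (6),

$$\int q(x)\,e^{-|x-y|^2/(2t)}\,dx\ge e^{-C\ell^2}.$$

Using (6) again, the posterior under $q$ satisfies $\mathbb E_q[e^{|X|/(2A)}\mid Y=y]\le e^{C\ell^2}$. By Jensen's inequality, its mean has norm at most $C\ell^2$.

Formula (2) now has two consequences. First, $|h\nabla W(y)|\le C\ell^2$, so clipping is inactive at such $y$. Second, if $\mathcal S_t$ consists of clipped scores of densities in $\mathcal F(\kappa)$, we may take $B=C\ell^2/t$. Indeed, on $G$ the vector $te_s$ is a difference of two posterior means, and $t\zeta=X-\mathbb E[X\mid Y]$.

Cover $B(0,(R+\ell)h)$ by $\lesssim1$ cubes of diameter $r$, and apply Lemma 6(c) to $h\nabla W$ on each. Choosing one density from each cell of the common refinement gives a set $\mathcal S_t$ of clipped scores with $\log|\mathcal S_t|\lesssim1$. Some $s\in\mathcal S_t$ satisfies $|e_s|\le n^{-2}/h$ on $G$. By (13), the risk is $\lesssim1/(nt^2)\le\rho^2/t^2$. $\blacksquare$

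### B.5 Proof of Proposition 5

**The shell.** Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,-1]$, $\phi'=1$ on $[0,\infty)$ and $0\le\phi''\le2$. Let $p_*\propto e^{-U_*}$, where

$$U_*(x)=\tfrac12|x|^2+\tfrac1{12}\,\phi\big(\lambda(|x|^2-1)\big).$$

Then

$$\nabla^2U_*=\big(1+\tfrac\lambda6\phi'\big)I+\tfrac{\lambda^2}3\phi''\,xx^\top.$$

The last term vanishes for $|x|\ge1$. Hence $I\preceq\nabla^2U_*\preceq(1+\lambda/6+2\lambda^2/3)I$ everywhere. On the shell

$$H=\{1\le|x|\le1+1/\lambda\}$$

we have $\nabla^2U_*=(1+\lambda/6)I$. Moreover, $U_*\ge|x|^2/2$ everywhere and $U_*\le C$ on $B(0,1+1/\lambda)$. Thus $p_*\le C$ everywhere and $p_*\ge c$ on $H$, uniformly in $\lambda$.

**The perturbations.** For small constants $c_0,c_1>0$, put

$$h=c_0(n\lambda^2)^{-\frac1{d+4}},\qquad a=c_1\lambda h^2.$$

Since $\lambda\le n^{1/(d+2)}$, we have $h\le c_0/\lambda$. The shell therefore contains $J\ge c/(\lambda h^d)$ disjoint balls $B(z_i,h)$, and $J\ge32$ if $c_0$ is small.

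Fix a nonzero smooth function $\psi$, supported in the unit ball and odd in its first variable. Let $\psi_i(x)=\psi(O_i(x-z_i)/h)$, where $O_i$ is an orthogonal matrix whose first row is perpendicular to $z_i$. Then $\psi_i$ is odd under a reflection that fixes the origin, so $\int\psi_ip_*=0$. For $\sigma\in\{-1,1\}^J$, define

$$p_\sigma=p_*\Big(1+a\sum_{i=1}^J\sigma_i\psi_i\Big).$$

Choose $c_1$ so small that $a|\psi_i|\le1/2$ and $\|\nabla^2\log(1\pm a\psi_i)\|\le Ca/h^2\le\lambda/6$. The perturbations are supported in $H$, so

$$I\preceq-\nabla^2\log p_\sigma\preceq(1+\lambda^2)I\preceq\kappa I.$$

Hence $p_\sigma\in\mathcal P^{\rm sc}(\kappa)$.

**Separation.** If two densities $q,q'$ with finite second moments are bounded by $M$, then so is their displacement interpolation. Integrating along it gives the standard inequality

$$\Big|\int\varphi\,(q-q')\Big|\le\sqrt M\,\|\nabla\varphi\|_{L_2(dx)}\,\mathcal W_2(q,q'),\qquad\varphi\in C_c^\infty(\mathbb R^d)$$

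(Santambrogio, 2015, Section 5.5).

Suppose $\sigma$ and $\sigma'$ differ in $D\ge J/8$ coordinates, and take $\varphi=\sum_i(\sigma_i-\sigma_i')\psi_i$. Then

$$\int\varphi\,(p_\sigma-p_{\sigma'})=a\int\varphi^2p_*\ge caDh^d,\qquad\|\nabla\varphi\|^2_{L_2(dx)}\le CDh^{d-2}.$$

Therefore

$$\mathcal W_2(p_\sigma,p_{\sigma'})\ge c\,a\sqrt J\,h^{d/2+1}\ge c\sqrt\lambda\,h^3.\tag{15}$$

**Testing.** By the Varshamov–Gilbert bound, there are at least $2^{J/8}$ sign vectors at pairwise Hamming distance at least $J/8$ (Tsybakov, 2009, Chapter 2). If $c_0$ is small enough, each of them satisfies

$$2n\,\mathrm{KL}(p_\sigma\|p_*)\le2n\,\chi^2(p_\sigma\|p_*)\le CnJa^2h^d=Cc_1^2c_0^{d+4}J\le J/100.$$

By Fano's inequality, every test among these hypotheses has average error probability at least $1/2$. Together with (15), this gives a risk of at least

$$c\sqrt\lambda\,h^3\ge c\,n^{-\frac3{d+4}}\lambda^{\frac{d-8}{2d+8}}.\qquad\blacksquare$$

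## C Additional Technical Proofs

### C.1 Proof of Lemma 6

(a) Fix $y$ and a unit vector $e$. Let $\mathbb E_y$ denote expectation under the law of $X$ given $Y=y$, and put $\xi=e\cdot(X-\mathbb E_yX)/h$. This law is $t^{-1}$-strongly log-concave, so $\mathbb E_ye^{z\xi}\le e^{z^2/2}$ for real $z$.

It follows that $|\mathbb E_ye^{z\xi}-1|\le1/2$ for complex $z$ with $|z|\le c$. On this disc, $\log\mathbb E_ye^{z\xi}$ is holomorphic and bounded by 1. For real $z$, a direct computation gives

$$V(y+hze)=V(y)+hz\,\partial_eV(y)+\tfrac12z^2-\log\mathbb E_ye^{z\xi}.$$

Cauchy's estimates yield $|\partial_e^jV(y)|\le j!\,(C/h)^j$ for $j\ge2$. Polarization extends this to mixed derivatives, at the cost of a factor $j^j/j!\le C^j$.

For the other parts, let $P$ be the Taylor polynomial of $V$ of degree $m$ at a point $x_0$. By (a), on $B(x_0,r)$,

$$|V-P|+h|\nabla V-\nabla P|\le C(m+1)(C/\ell)^m\le n^{-5}.\tag{16}$$

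(b) By (16), there is a polynomial $P$ of degree at most $m$ on $I$ with $|g-P|+h|g'-P'|\le2n^{-5}$. Markov's polynomial inequality states that

$$\sup_I|P'|\le\frac{2m^2}r\sup_I|P|.$$

This gives the first claim. Under the density hypothesis, it also gives $\sup_I|P|\le\sup_S|P|+\frac12\sup_I|P|$, and the second claim follows.

(c) By (16), each function in question is within $n^{-5}$ on $Q$ of a polynomial of degree at most $m$ that is bounded by $2\ell^3$ on $Q$. These polynomials, scalar or vector-valued, form a ball in a normed space of dimension at most $d(m+1)^d$. The volumetric covering bound finishes the proof. $\blacksquare$

### C.2 Proof of Lemma 7

We use an elementary fact twice. If $\nabla^2F\preceq MI$ and $F\ge F_*$ on $\mathbb R^d$, then

$$|\nabla F|^2\le2M(F-F_*).\tag{17}$$

It follows by evaluating $F$ at $x-\nabla F(x)/M$.

(a) If $\kappa<\infty$, then $x\mapsto p(x-z)e^{\kappa|x|^2}$ is log-convex for every $z$. Mixtures of log-convex functions are log-convex, so $\nabla^2V\preceq2\kappa I$. In all cases, therefore, $\nabla^2V\preceq2\kappa_tI$.

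Since $V(x)\ge|x|/A_1-\log A_1$, inequality (17) gives

$$|\nabla V|^2\le4\kappa_t(V+\log A_1).$$

In particular, $\sqrt{V+\log A_1}$ is $h^{-1}$-Lipschitz. It changes by at most $10/\ell$ over a distance $10r$, so $V\le11\ell$ on $\Omega_V^+$. The remaining bounds in (a) follow.

(b) For $|z|\le1/A_1$ and any $x$, convexity and (6) give

$$\nabla V(x)\cdot(z-x)\le V(z)-V(x)\le2\log A_1.$$

Maximizing over $z$, we obtain

$$|\nabla V(x)|/A_1\le x\cdot\nabla V(x)+2\log A_1\qquad\text{for all }x\in\mathbb R^d.\tag{18}$$

Hence $\lambda_V\ge\ell^2/2$ and $|\nabla V|\le A_1\lambda_V$. The upper bound on $\lambda_V$ follows from (a).

By convexity along rays and (18) at the origin, $\partial_{\rm rad}V\ge-|\nabla V(0)|\ge-C$. Since $|x|\le C\ell$ on $\Omega_V^+$,

$$\partial_{\rm rad}\widetilde V\ge\tfrac12\ell^2+(\partial_{\rm rad}V)_+\ge c\lambda_V/\ell.$$

(c) The idea is to compare $\lambda_V$ with a ratio of two Gaussian convolutions of positive functions. Define

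$$\nu(x)=\ell^2p_{t/2}(x)-x\cdot\nabla p_{t/2}(x),\qquad w=\nu*\gamma_{t/2}.$$

Inequality (18) at level $t/2$ shows that $\nu\ge p_{t/2}$. Integration by parts gives $\int\nu=\ell^2+d$. Consequently,

$$p_t\le w\le(\ell^2+d)(\pi t)^{-d/2},\qquad-\nabla^2\log w\preceq\frac2tI.$$

On $\Omega_V^+$ we have $w\ge n^{-11}$. Since $t\ge1/n$, inequality (17) gives $|\nabla\log w|\le C\sqrt\ell/h$ there. By (a), the same bound holds for $|\nabla\log p_t|$. As $\Omega_V^+$ is convex, $\log(w/p_t)$ changes by at most $C/\sqrt\ell$ between two of its points at distance at most $10r$.

It remains to compare $w/p_t$ with $\lambda_V$. The identity

$$(x\cdot\nabla F)*\gamma_\tau=x\cdot\nabla(F*\gamma_\tau)+\tau\Delta(F*\gamma_\tau),$$

applied with $F=p_{t/2}$ and $\tau=t/2$, gives

$$\frac w{p_t}=\lambda_V-\frac t2\big(|\nabla V|^2-\Delta V\big).$$

By (a) and $0\le t\Delta V\le d$, the last term is at most $C\ell$ in absolute value on $\Omega_V^+$. Since $\lambda_V\ge\ell^2/2$, we get $w/p_t=(1+O(1/\ell))\lambda_V$. This proves (c) for large $n$.

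(d) On the intersection of $\Omega_V^+$ with any line, $V$ is convex and bounded by $11\ell$ in absolute value. Its total variation there is at most $44\ell$. By Fubini's theorem and $\Omega_V^+\subset B(0,C\ell)$,

$$\int_{\Omega_V^+}|\partial_iV|\,dx\le C\ell^d,\qquad i=1,\dots,d.$$

Since $\lambda_V\le\ell^2+C\ell|\nabla V|$ on $\Omega_V^+$, (d) follows. $\blacksquare$
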